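# Distributed Mirror Descent for Lipschitz Strongly Convex Optimization in Arbitrary Norms: The Optimal Dimension-Free Rate Is $T^{-2/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on a time-varying network minimize an average of convex functions over a convex set. Each function is $L$-Lipschitz and the average is $\sigma$-strongly convex in an arbitrary norm. The known $O(1/T)$ and $O(\ln T/T)$ rates of mirror descent contain a geometric constant that can grow with the dimension. This paper shows that, for methods querying subgradients or other local information at feasible points, the best rate valid for all norms, dimensions and constraint sets is $\Theta(L^2/(\sigma T^{2/3}))$. On doubly stochastic networks with mixing time $\tau$, a distributed gradient-free mirror descent method reaches error $O((L^2/\sigma)(\tau/T)^{2/3})$ in $T$ rounds. It uses $n+1$ exact function values per agent per round in dimension $n$, and its other computation is not counted. The exponent $2/3$ is optimal for randomized algorithms with exact oracles, on an exponential-dimensional polytope in the $\ell_3$ norm. With stochastic subgradients it is optimal on a norm ball of polynomial dimension. The dependence on $\tau$ is optimal up to a logarithmic factor.

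## I. Introduction

Distributed convex optimization asks a network of agents to minimize a sum of privately held functions [3], [4]. Mirror descent [2] adapts the iteration to a norm that suits the problem. For Lipschitz convex losses its scope is well understood: a suitable distance generating function gives nearly optimal regret in any geometry [12]. For strongly convex objectives, the optimal Euclidean rate is $L^2/(\sigma T)$ [2], [5], and optimal Euclidean methods are known for time-varying networks [6].

Yu, Ho and Yuan [1] obtain an $O(\ln T/T)$ rate, up to a smoothing error, for distributed gradient-free mirror descent with strongly convex objectives. They ask for the optimal rate when the constraint set is not assumed compact. Compactness turns out to be automatic (Lemma 1). The restrictive hypothesis is that the distance generating function has a Lipschitz gradient.

Related hypotheses appear throughout the literature. The $O(1/T)$ rates in [7], [8] require a Bregman divergence bounded by a multiple of the squared norm, or strong convexity relative to that divergence; see also [10]. The restart scheme of Juditsky and Nesterov [9] pays for the range of a strongly convex function on the unit ball. In $\ell_r^n$ with $r>2$, this range is at least of order $n^{1-2/r}$.

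These factors might appear to be artifacts of the analysis. The stability argument giving excess risk $O(L^2/(\sigma T))$ for empirical risk minimization [11] works in every norm. This leads to the question: what rate follows from Lipschitz continuity and strong convexity alone? The contributions are as follows.

**(i)** Distributed mirror descent in dual averaging form, with stepsize proportional to $t^{-2/3}$, has rate $O((L^2/\sigma)(\tau/T)^{2/3})$ with an absolute constant (Theorem 1 and Corollary 1). The distance generating function need not be smooth, and its Bregman divergence need not be separately convex. A suitable one always exists, although no efficient way to compute it is claimed.

**(ii)** No dimension-free $O(1/T)$ rate holds for all norms. Every algorithm with exact local information at feasible points incurs $\Omega(L^2/(\sigma T^{2/3}))$ on an exponential-dimensional polytope in $\ell_3$ (Theorem 2). More generally, the optimal dimension-free exponent in $\ell_r$ is $2/\min\{r,3\}$ for $2\le r\le\infty$ (Corollary 2). With stochastic subgradients, the $T^{-2/3}$ bound holds on a ball of dimension $O(T^5)$ (Theorem 3). The worst-case online regret with subgradient feedback is $\Theta(T^{1/3})$ (Corollary 3).

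**(iii)** When only the average is required to be strongly convex, the factor $\tau^{2/3}$ is necessary up to logarithms. This remains true with polynomially many local queries per round (Theorem 4).

Several tools are borrowed. The iteration is that of [13], [4], and trading added regularization against curvature goes back to [19]. The finite-difference estimate follows [14]. The lower bounds use the chains with offsets of [2], [15], the Bernoulli masking of [16], and the odd–even splitting of [17]. The new element is a family of strongly convex functions that are unusually flat along a hidden direction, while local queries see only a fixed, much steeper regularizer.

**Notation:** The dual of a norm $\|\cdot\|$ on $\mathbb R^n$ is $\|\cdot\|_*$, and $a_+=\max\{a,0\}$. A function is $\sigma$-strongly convex on $X$ if
$$f(\theta x+(1-\theta)y)\le\theta f(x)+(1-\theta)f(y)-\tfrac{\sigma}{2}\theta(1-\theta)\|x-y\|^2$$
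for all $x,y\in X$ and $\theta\in[0,1]$. Subgradients are taken relative to $X$.

## II. Problem Setting

Let $X\subset\mathbb R^n$ be nonempty, closed and convex. Agent $i\in\{1,\dots,N\}$ has oracle access to $f_i:X\to\mathbb R$, and the problem is
$$\min_{x\in X}f(x)=\frac1N\sum_{i=1}^Nf_i(x).$$

**Assumption 1.** Each $f_i$ is convex and $L$-Lipschitz on $X$, and $f$ is $\sigma$-strongly convex on $X$, with respect to $\|\cdot\|$.

**Lemma 1.** Under Assumption 1, $X$ has diameter at most $2L/\sigma$. There exists a $1$-strongly convex, $(L/\sigma)$-Lipschitz function $\phi$ on $X$.

*Proof:* Along a segment of length $R$ parametrized by arc length, the derivative of $f$ stays in $[-L,L]$ and increases by at least $\sigma R$. This gives the first claim. The function $f/\sigma$ proves the second. ∎

Thus $f$ has a unique minimizer $x^\star$, and
$$f(x)-f(x^\star)\ge\tfrac\sigma2\|x-x^\star\|^2. \tag{1}$$
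The requirements on $\phi$ involve only $X$, the norm and $L/\sigma$. The agents fix any such $\phi$ in advance, without knowing the objectives.

In round $t$ the agents communicate through a matrix $P^t$. Write $P(t,s)=P^tP^{t-1}\cdots P^s$.

**Assumption 2.** Each $P^t$ is doubly stochastic. In every product of $\tau$ consecutive matrices, any two rows are at $\ell_1$ distance at most $1$.

The connectivity assumption of [1] implies this for some finite $\tau$, by the geometric convergence of transition matrices [3]. The Dobrushin coefficient is submultiplicative, and the rows of a doubly stochastic matrix average to the uniform row. Hence
$$\sum_{j=1}^N\Big|[P(t-1,s)]_{ij}-\frac1N\Big|\le2\cdot2^{-\lfloor(t-s)/\tau\rfloor}. \tag{2}$$

Let $F_t$ be the history before the oracle calls of round $t$.

**Assumption 3.** At its point $x_i^t\in X$, agent $i$ obtains a vector $g_i^t$. For some $G\ge L$ and deterministic $\epsilon_t\ge0$,
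$$\mathbb E[\|g_i^t\|_*^2\mid F_t]\le G^2,\qquad f_i(x)\ge f_i(x_i^t)+\langle\mathbb E[g_i^t\mid F_t],x-x_i^t\rangle-\epsilon_t\quad\forall x\in X.$$

Two of the lower bounds allow a stronger oracle.

**Definition 1.** The *local oracle of radius $\mu>0$* answers a query $x\in X$ of agent $i$ with the restriction of $f_i$ to $\{y\in X:\|y-x\|\le\mu\}$.

By convexity, this reply determines all subgradients at $x$, including one of dual norm at most $L$. It also determines all feasible finite differences within radius $\mu$. Algorithms may be randomized. They know $X$, the norm, $L$ and $\sigma$, and their computation and message lengths are unrestricted. Their output lies in $X$.

## III. The Algorithm and Preliminary Estimates

Starting from $z_i^1=0$, agent $i$ performs
$$x_i^t=\arg\min_{x\in X}\{\alpha_t\langle z_i^t,x\rangle+\phi(x)\},\qquad z_i^{t+1}=\sum_{j=1}^N[P^t]_{ij}(z_j^t+g_j^t). \tag{3}$$
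The stepsize is $\alpha_t=\rho t^{-2/3}$. Put $\lambda_1=1/\alpha_1$ and $\lambda_t=1/\alpha_t-1/\alpha_{t-1}$ for $t\ge2$. Then
$$0\le\lambda_t\le t^{-1/3}/\rho,\qquad\sum_{t=1}^Tt^{-2/3}\le3T^{1/3}. \tag{4}$$
Let $\bar z^t$ and $\bar g^t$ be the averages over agents, so that $\bar z^{t+1}=\bar z^t+\bar g^t$. Let $\bar x^t$ be the minimizer in (3) with $\bar z^t$ in place of $z_i^t$.

**Lemma 2.** Under Assumptions 2 and 3, $(\mathbb E\|x_i^t-\bar x^t\|^2)^{1/2}\le4\tau G\alpha_t$.

*Proof:* Unrolling (3) gives
$$z_i^t-\bar z^t=\sum_{s<t}\sum_j\Big([P(t-1,s)]_{ij}-\frac1N\Big)g_j^s.$$
By (2) and Minkowski's inequality, its root mean square dual norm is at most $4\tau G$. Strong convexity of $\phi$ gives $\|x_i^t-\bar x^t\|\le\alpha_t\|z_i^t-\bar z^t\|_*$. ∎

The usual analysis bounds differences of $\phi$ by its range. The next estimate keeps the distance to the comparison point instead.

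**Lemma 3.** For every $x\in X$,
$$\sum_{t=1}^T\langle\bar g^t,\bar x^t-x\rangle\le\frac L\sigma\sum_{t=1}^T\lambda_t\|\bar x^t-x\|+\frac12\sum_{t=1}^T\alpha_t\|\bar g^t\|_*^2.$$

*Proof:* The function $R_t(y)=\langle\bar z^t,y\rangle+\phi(y)/\alpha_t$ is $(1/\alpha_t)$-strongly convex and is minimized at $\bar x^t$. Therefore, for $y\in X$,
$$R_t(y)+\langle\bar g^t,y\rangle\ge R_t(\bar x^t)+\langle\bar g^t,\bar x^t\rangle-\tfrac{\alpha_t}{2}\|\bar g^t\|_*^2.$$
The left side equals $R_{t+1}(y)-\lambda_{t+1}\phi(y)$. Take $y=\bar x^{t+1}$ for $t<T$ and $y=x$ for $t=T$. Summing, with $R_1=\lambda_1\phi$, gives
$$\sum_t\langle\bar g^t,\bar x^t-x\rangle\le\sum_t\lambda_t\big(\phi(x)-\phi(\bar x^t)\big)+\frac12\sum_t\alpha_t\|\bar g^t\|_*^2.$$
The Lipschitz bound on $\phi$ completes the proof. ∎

A gradient-free oracle is constructed next. After passing to its affine hull, $X$ has interior. Take an Auerbach basis $e_k$ with dual basis $e_k^*$, so that $\|e_k\|=\|e_k^*\|_*=1$. Fix $x_0$ and $b>0$ such that $x_0+\sum_k[-2b,2b]e_k\subset X$. For $x\in X$, $\mu\in(0,1)$ and $\xi$ uniform on $[-1,1]^n$, set
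$$x'=(1-\mu)x+\mu\Big(x_0+b\sum_k\xi_ke_k\Big),\qquad g=\sum_{k=1}^n\frac{f_i(x'+\mu^2be_k)-f_i(x')}{\mu^2b}\,e_k^*. \tag{5}$$
All $n+1$ evaluation points lie in $X$.

**Lemma 4.** Under Assumption 1, if $\mu\le1/(2n^2)$, then (5) satisfies Assumption 3 with $G=2L$ and $\epsilon_t=2(n+2)\mu L^2/\sigma$.

*Proof:* Almost surely $f_i$ is differentiable at all evaluation points, with gradients of dual norm at most $L$. Let $\Delta_k$ be the $k$th difference quotient minus $\partial_kf_i(x')$. By convexity,
$$0\le\Delta_k\le\partial_kf_i(x'+\mu^2be_k)-\partial_kf_i(x')\le2L.$$
Integration over $\xi_k$ gives $\mathbb E\Delta_k\le2L\mu^2b/(2\mu b)=L\mu$. Hence
$$\mathbb E\|g-\nabla f_i(x')\|_*\le nL\mu,\qquad\mathbb E\|g-\nabla f_i(x')\|_*^2\le2n^2L^2\mu\le L^2.$$
The second bound gives $G=2L$. With $D=2L/\sigma$, Lemma 1 gives $\|x'-x\|\le\mu D$. So for $y\in X$,
$$\mathbb E\langle g,y-x\rangle\le f_i(y)-\mathbb Ef_i(x')+(n+1)L\mu D\le f_i(y)-f_i(x)+(n+2)L\mu D.\qquad∎$$

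## IV. Convergence of the Averaged Sequence

The output of agent $l$ is $\hat x_l^T=\frac1T\sum_{t=1}^Tx_l^t$.

**Theorem 1.** Let Assumptions 1–3 hold, and take $\rho=\frac1{2\sigma}\big(\frac{L^2}{\tau G^2}\big)^{1/3}$. For every agent $l$ and every $T\ge1$,
$$\mathbb Ef(\hat x_l^T)-f(x^\star)\le56\,\frac{L^2}{\sigma}\Big(\frac{\tau G^2}{L^2T}\Big)^{2/3}+\frac2T\sum_{t=1}^T\epsilon_t.$$

*Proof:* Write $\bar x^t-x^\star=(x_i^t-x^\star)+(\bar x^t-x_i^t)$. Assumption 3, Lipschitz continuity and Lemma 2 give
$$\mathbb E\langle\bar g^t,\bar x^t-x^\star\rangle\ge\mathbb Ef(\bar x^t)-f(x^\star)-\epsilon_t-4\tau G(L+G)\alpha_t.$$
By Young's inequality and (1),
$$\frac L\sigma\lambda_t\|\bar x^t-x^\star\|\le\frac12\big(f(\bar x^t)-f(x^\star)\big)+\frac{L^2\lambda_t^2}{\sigma^3}.$$
Insert both estimates into Lemma 3 and use $L\le G$:
$$\frac12\sum_t\big(\mathbb Ef(\bar x^t)-f(x^\star)\big)\le\frac{L^2}{\sigma^3}\sum_t\lambda_t^2+\frac{17}2\tau G^2\sum_t\alpha_t+\sum_t\epsilon_t.$$
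Lemma 2 also gives $\mathbb Ef(x_l^t)\le\mathbb Ef(\bar x^t)+4\tau G^2\alpha_t$. By (4),
$$\sum_t\big(\mathbb Ef(x_l^t)-f(x^\star)\big)\le3T^{1/3}\Big(\frac{2L^2}{\sigma^3\rho^2}+21\tau G^2\rho\Big)+2\sum_t\epsilon_t.$$
Substitute $\rho$, divide by $T$ and use convexity of $f$. ∎

**Corollary 1.** Let Assumptions 1 and 2 hold. Run (3) with the oracle (5), any $0<\mu_t\le t^{-2/3}/(2n^2)$, and the stepsize of Theorem 1 for $G=2L$. Then
$$\mathbb Ef(\hat x_l^T)-f(x^\star)\le160\,\frac{L^2}\sigma\Big(\frac\tau T\Big)^{2/3}.$$

*Proof:* Lemma 4 gives $\epsilon_t\le3t^{-2/3}L^2/\sigma$, and $56\cdot4^{2/3}+18<160$. ∎

**Remark 1.** Strong convexity is used twice. It gives the growth bound (1), and it guarantees that $X$ carries a Lipschitz distance generating function. The second use removes the dimension from the bound.

## V. Optimality of the Rate

Replacing $f(x)$ by $c_1f(x/c_2)$ produces any prescribed pair $(L,\sigma)$ and preserves the ratio of the error to $L^2/\sigma$. Each construction may therefore use convenient values of $L$ and $\sigma$. The instances are random, and averaging then yields a fixed bad instance for each algorithm.

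All three constructions hide independent uniform labels $\omega_1,\dots,\omega_m\in\{1,\dots,B\}$. There are disjoint sets of coordinates $V_1,\dots,V_m$ with
$$\sum_{s=1}^m\sum_{v\in V_s}y_v^2\le m\qquad\forall y\in X.$$
The labels $\omega_1,\dots,\omega_s$ determine a *marked coordinate* $v_s\in V_s$. For fixed earlier labels, distinct values of $\omega_s$ give distinct $v_s$. Write $u_s=y_{v_s}$. Given $\gamma>0$, call $y$ *$t$-blind* if $|u_s|\le\gamma/2$ for all $s>t$. The *seed* consists of all randomness other than $\omega$.

**Lemma 5.** Suppose an algorithm produces at most $K'$ points, counting its queries and its output. Assign to each point an index determined by the seed. Suppose that the replies can be replaced by surrogate replies such that:

(a) in the surrogate run, a point of index $t$ depends only on the seed and $\omega_1,\dots,\omega_t$;

(b) the surrogate reply to a $t$-blind query of index $t$ equals the true reply.

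Then, with probability at least $1-4K'm/(B\gamma^2)$, the output of the true run is blind for its index.

*Proof:* Consider a surrogate point of index $t$, and let $s>t$. Given the seed and $\omega_1,\dots,\omega_{s-1}$, the mean of $u_s^2$ is at most $B^{-1}\sum_{v\in V_s}y_v^2$. By Markov's inequality, the point fails to be $t$-blind with probability at most $4m/(B\gamma^2)$. If no point fails, the two runs coincide by (b) and induction. ∎

### A. Exact oracles in $\ell_r$ norms

**Theorem 2.** Let $2\le r\le3$, $L,\sigma>0$ and $T,K\ge1$. There are a polytope $X$ of dimension $\exp(O(T\ln(2KT)))$ and a radius $\mu>0$ with the following property. Suppose an algorithm makes at most $K$ simultaneous queries to the local oracle of radius $\mu$ in each of $T$ rounds. Then its output $\hat x$ satisfies
$$\mathbb Ef(\hat x)-f(x^\star)\ge\frac{L^2}{1500\,\sigma T^{2/r}}$$
for some $f$ that is $L$-Lipschitz and $\sigma$-strongly convex on $X$ in the $\ell_r$ norm. This holds even if every agent holds $f$ and all replies are shared.

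*Proof:* Choose $m=2^J$ with $T<m\le2T$, and put
$$A=m^{2/r},\qquad\eta=\frac1{4m},\qquad\gamma=\frac\eta{m+2},\qquad B=\frac{8(KT+1)m}{\gamma^2}.$$
Coordinates are the nonroot nodes of a complete $B$-ary tree of depth $m$, and $V_s$ is level $s$. Let $X$ be the set of unit flows: $y\ge0$, the root has value $1$, and the value at each internal node is the sum over its children. The labels select a path $v_1,\dots,v_m$. For $y\in X$, the vector $u$ belongs to
$$M=\{w:1\ge w_1\ge\dots\ge w_m\ge0\}.$$

*Step 1: a quadratic form that is small on $M$.* Let $E_j$ average a vector in $\mathbb R^m$ over dyadic blocks of length $2^j$. Define the orthogonal projections $d_j=E_j-E_{j+1}$ for $j<J$ and $d_J=E_J$. Set
$$Q(w)=\sum_{j=0}^J2^{j(2/r-1)}\|d_jw\|_2^2.$$
Martingale differences $D_j$ in $L_r$, $r\ge2$, with the initial value counted as one of them, satisfy $\|\sum_jD_j\|_r^2\le(r-1)\sum_j\|D_j\|_r^2$ [18]. Since $d_jw$ is constant on blocks of length $2^j$, one has $\|d_jw\|_r\le2^{j(1/r-1/2)}\|d_jw\|_2$. Hence
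$$\|w\|_r^2\le2Q(w)\qquad\forall w\in\mathbb R^m. \tag{6}$$

For $w\in M$, a block of length $2^{j+1}$ contributes to $\|d_jw\|_1$ exactly $2^j$ times the difference of its two half-averages. These differences sum to at most $1$. Thus $\|d_jw\|_1\le2^j$, which also holds for $j=J$. It follows that
$$\|\nabla Q(w)\|_1\le2\sum_{j=0}^J2^{2j/r}\le6A\quad\forall w\in M,\qquad Q(\mathbf 1)=A. \tag{7}$$
Finally, if a vector $g$ has $\ell_1$ norm at most $2$ on each level, then $r\le3$ gives
$$\|g\|_*\le2m^{1-1/r}\le2A. \tag{8}$$

*Step 2: the objective.* Let $\chi(z)=z^2/2$ on $[0,\eta]$ and $\chi(z)=\eta z-\eta^2/2$ for $z>\eta$. For $a,b\ge0$ put
$$\kappa(a,b)=\tfrac14(a-b)^2+\tfrac12\chi(a+b).$$
Then $\kappa(a,b)=\frac12(a^2+b^2)$ whenever $a+b\le\eta$. Define
$$F(y,w)=\frac12\sum_{v\notin\{v_1,\dots,v_m\}}y_v^2+\sum_{s=1}^m\kappa(u_s,w_s)+Q(w)-3Aw_m,$$
$$f(y)=\min\{F(y,w):w\in M,\ w_s\le u_s+s\gamma\ \text{for all }s\}.$$

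*Step 3: strong convexity.* The feasible pairs $(y,w)$ form a convex set. Let $\iota w$ place $w$ on the marked coordinates, and put
$$q(y,w)=\tfrac14\|y-\iota w\|_2^2+Q(w).$$
The function $F-q$ is convex. By (6) and the Cauchy–Schwarz inequality, all vectors $y,w$ satisfy
$$\|y\|_r^2\le\big(\|y-\iota w\|_2+\|w\|_r\big)^2\le6q(y,w).$$
Take two points of $X$ with their optimal vectors $w$, and apply this to the difference of the two pairs. Their convex combinations are feasible, so $f$ is $\frac13$-strongly convex.

*Step 4: Lipschitz continuity.* Put $\beta_s(u)=\min_{k\le s}(u_k+k\gamma)$. For $w\in M$, the constraints are equivalent to $w\le\beta(u)$. Since $u$ is nonincreasing, $\beta_s(u)\ge u_s$.

Let $w$ be optimal for $y$, and let $y'\in X$ have marked coordinates $u'$. The coordinatewise minimum $w'=\min\{w,\beta(u')\}$ is feasible for $y'$, and $\|w-w'\|_\infty\le\|y-y'\|_r$. Wherever $w_s'\ne w_s$, one has $u_s'\le w_s'<w_s$. Hence $\kappa(u_s',w_s')\le\kappa(u_s',w_s)$ for all $s$. Together with (7), this gives
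$$f(y')\le F(y',w')\le F(y',w)+9A\|y-y'\|_r.$$
On each level, the gradient of $F(\cdot,w)$ has $\ell_1$ norm at most $2$. By (8), $f$ is $11A$-Lipschitz.

*Step 5: one label per round.* Suppose that $u_t\le\gamma$. The $t$th constraint gives $w_s\le(t+1)\gamma$ for all $s\ge t$. The constraints with $s>t$ are therefore redundant, and $u_s+w_s\le\eta$ for $s\ge t$. On the feasible set,
$$F(y,w)=\frac12\sum_{v\notin\{v_1,\dots,v_{t-1}\}}y_v^2+\sum_{s<t}\kappa(u_s,w_s)+\frac12\sum_{s\ge t}w_s^2+Q(w)-3Aw_m.$$
So $f(y)$ depends only on $\omega_1,\dots,\omega_t$.

Take $\mu=\gamma/2$. Give the queries of round $t$ index $t-1$. In the surrogate run, answer them using the objective with labels $(\omega_1,\dots,\omega_t,1,\dots,1)$. Give the output index $T<m$. By Lemma 5, the output has $u_m\le\gamma$ with probability at least $1/2$.

*Step 6: the error.* If $u_m\le\gamma$, then $f(y)\ge-3A\eta\ge-3A/4$. At the flow along the marked path, the choice $w=\mathbf 1$ gives $f\le m\eta-2A\le-7A/4$. The expected error is thus at least $A/2$. Here $L^2/\sigma=363A^2$ and $A\le2T^{2/r}$, which proves the claim. ∎

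**Remark 2.** Beyond the discovered part of the path, the oracle displays the regularizer $\frac12\|y\|_2^2$, which assigns $m/2$ to any path. On the marked path it is replaced by a function of size $m^{2/r}$, without losing strong convexity. The displayed regularizer has Lipschitz constant at most $m^{1-1/r}$. The two exponents meet at $r=3$.

**Corollary 2.** Fix $2\le r\le\infty$. For one agent with one exact subgradient per round, the minimax error in the $\ell_r$ norm, in the worst case over $n$ and $X$, is
$$\Theta\big((L^2/\sigma)\,T^{-2/\min\{r,3\}}\big),$$
with constants depending only on $r$.

*Proof:* For $r\le3$ the lower bound is Theorem 2. For the upper bound, mirror descent in $\ell_r$ reaches error $\varepsilon\le LR$ from initial distance $R$ with $O((LR/\varepsilon)^r)$ subgradients [2]. By (1), halving an error bound $\Delta\le2L^2/\sigma$ then costs $O((L^2/(\sigma\Delta))^{r/2})$ calls. These costs sum geometrically.

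For $r>3$ the upper bound is Theorem 1. For the lower bound with $3<r<\infty$, choose a power of two $b\le m$ within a factor $2$ of $m^{(2r-6)/(3r-6)}$. Divide the levels into consecutive groups of $b$. Use the norm that is the $\ell_r$ sum of the Euclidean norms of the groups. It lies between $\|\cdot\|_\infty$ and $\|\cdot\|_2$. In $Q$ use the weights $\min\{1,(2^j/b)^{2/r-1}\}$, and put $A=b(m/b)^{2/r}=\Theta(m^{2/3})$.

Estimates (6)–(8) then hold with constants depending on $r$:

- For (6), bound $\sum_{2^j<b}d_jw$ by its Euclidean norm. The remainder is constant on groups, so its norm is $b^{1/2-1/r}$ times its $\ell_r$ norm, and [18] applies.
- For (7), $Q(\mathbf 1)=A$, and the weighted geometric sum is $O(A)$.
- For (8), the dual norm is at most $2\sqrt b\,(m/b)^{1-1/r}=O(m^{2/3})$.

Steps 2–6 apply with changed constants. By Dvoretzky's theorem applied to each group, this space embeds in a finite-dimensional $\ell_r$ with distortion at most $2$. For $r=\infty$, embed the $\ell_3$ instance in a finite-dimensional $\ell_\infty$ with distortion at most $2$. These embeddings change $L$ and $\sigma$ by constant factors. ∎

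**Corollary 3.** Consider online optimization with $L$-Lipschitz, $\sigma$-strongly convex losses. In each round the learner sees only a subgradient of dual norm at most $L$ at the point played. The minimax regret, in the worst case over norms and constraint sets, is $\Theta(L^2T^{1/3}/\sigma)$.

*Proof:* Use Lemma 3 with $N=1$ and $\rho=1/\sigma$. The regret against $x$ is at most
$$\sum_{t=1}^T\Big(Lt^{-1/3}\|\bar x^t-x\|-\frac\sigma2\|\bar x^t-x\|^2+\frac{L^2}{2\sigma}t^{-2/3}\Big)\le\frac{3L^2T^{1/3}}\sigma.$$
For the lower bound, repeat the objective of Theorem 2 with $r=3$ in every round, and average the points played. ∎

By contrast, a learner who sees the entire losses has regret $O((L^2/\sigma)\ln T)$ in every norm, by the usual stability argument for following the leader.

### B. Stochastic oracles in polynomial dimension

**Theorem 3.** Let $G\ge L>0$, $\sigma>0$ and $T\ge1$. There are a norm in dimension $O(T^5)$ and a ball $X$ of that norm with the following property. For every algorithm that sees only $T$ sequential stochastic subgradients, there is an instance with $N=1$, satisfying Assumptions 1 and 3 with $\epsilon_t=0$, on which
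$$\mathbb Ef(\hat x)-f(x^\star)\ge\frac{L^2}{1200\,\sigma}\min\Big\{1,\Big(\frac{G^2}{L^2T}\Big)^{2/3}\Big\}.$$
If $G=L$, the stochastic subgradients have dual norm at most $L$ almost surely.

*Proof:* Put $p=L^2/G^2$ and
$$a=\lceil2(pT)^{1/3}\rceil,\qquad m=a^3,\qquad\gamma=\frac1{8m},\qquad B=1024(T+1)m^3.$$
Let $V_s=\{s\}\times\{1,\dots,B\}$ and $v_s=(s,\omega_s)$. The dimension is $mB=O(T^5)$. Define
$$\|y\|=\max\{\|y\|_\infty,a^{-1/2}\|y\|_2\},\qquad X=\{y:\|y\|\le a\}.$$
Then $\|y\|_2^2\le m$ on $X$, and $\|g\|_*\le\min\{\|g\|_1,\sqrt a\,\|g\|_2\}$.

Split $\{1,\dots,m\}$ into $a^2$ consecutive blocks of length $a$, and let $\bar u_j$ be the mean of $u$ on block $j$. Let $h$ be the even $C^1$ function with $h(0)=0$ whose second derivative is $a-1$ for $\gamma<|z|<1$ and zero elsewhere. With $h_j(y)=h(\bar u_j)$, set
$$f(y)=\frac12\|y\|_2^2-\sum_jh_j(y)+2a^2\max_s(-u_s-2s\gamma).$$

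*Strong convexity.* Let $q(y)=\frac12\|y\|_2^2-\frac{a-1}2\sum_j\bar u_j^2$. The function $f-q$ is convex, and
$$2q(y)=\sum_{v\text{ unmarked}}y_v^2+\sum_j\sum_{s\in\text{block }j}(u_s-\bar u_j)^2+\sum_j\bar u_j^2.$$
This is at least $\|y\|_2^2/a$ and at least $\|y\|_\infty^2/2$. So $f$ is $\frac12$-strongly convex.

*The oracle.* Let $j(y)$ be the block containing the last index $s$ with $|u_s|>\gamma$. All later blocks have $\nabla h_j(y)=0$. If there is no such index, omit all $h$ terms below. Let $s(y)$ be the smallest maximizing index in $f$. With independent Bernoulli variables $\xi$ and $\zeta$ of means $1/a$ and $p$, return
$$g=\frac\zeta p\Big(y-\sum_{j<j(y)}\nabla h_j(y)-a\xi\nabla h_{j(y)}(y)-2a^2e_{v_{s(y)}}\Big), \tag{9}$$
where $e_v$ is a coordinate vector. The mean of $g$ is a subgradient of $f$.

Each $\nabla h_j(y)$ is a multiple in $[0,1]$ of the orthogonal projection of $y$ onto the indicator of the marked coordinates of block $j$. The first two terms in the bracket therefore have combined Euclidean norm at most $\|y\|_2$, and dual norm at most $a^2$. Also $\|\nabla h_j\|_1\le a$. The bracket thus has dual norm at most $4a^2$. Hence $f$ is $L$-Lipschitz with $L=4a^2$, and $\mathbb E\|g\|_*^2\le L^2/p=G^2$.

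*Progress.* Put $t_0=0$ and $t_k=\min\{m,t_{k-1}+\zeta_k(1+a\xi_k)\}$. Give query $k$ index $t_{k-1}$, and give the output index $t_T$. At a $t$-blind point, $j(y)$ is determined by $u_1,\dots,u_t$. Moreover $s(y)\le t+1$, because for $s>t+1$,
$$-u_s-2s\gamma\le-\gamma-2(t+1)\gamma\le-u_{t+1}-2(t+1)\gamma.$$
Define the surrogate reply by (9), with the searches for $j(y)$ and $s(y)$ restricted to these ranges. The $k$th reply then uses only the first $t_k$ labels. Lemma 5 has failure probability at most $1/4$, and $\Pr(t_T=m)\le2pT/m\le1/4$. So the output has $|u_m|\le\gamma$ with probability at least $1/2$.

*The error.* At such an output,
$$f\ge q-2a^2(2m+1)\gamma\ge-\tfrac34a^2.$$
The indicator of the marked coordinates belongs to $X$, and there $f\le a^2/2+1/8-2a^2$. The expected error is at least $a^2/4$. Finally, $L^2/\sigma=32a^4$ and $a\le3\max\{1,(pT)^{1/3}\}$. ∎

**Remark 3.** For one agent, Theorems 1 and 3 and the trivial error bound $2L^2/\sigma$ agree in all of $L,\sigma,G,T$ up to absolute constants. Theorem 3 also excludes a stochastic rate of $\mathrm{polylog}(n,T)\,L^2/(\sigma T)$ valid for all norms.

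### C. Influence of the network

**Theorem 4.** Let $N$ be even, $T\ge\tau\ge1$, $K\ge1$ and $L,\sigma>0$. Let $P^t=\mathbf 1\mathbf 1^\top/N$ when $\tau$ divides $t$. In all other rounds, let $P^t=I$ and allow no communication. This network satisfies Assumption 2.

There are a norm, a polytope $X$ and a radius $\mu>0$ with the following property. Suppose an algorithm makes at most $K$ queries per round, possibly sequential, to the local oracle of radius $\mu$. For any designated agent with output $\hat x$, some instance satisfying Assumption 1 gives
$$\mathbb Ef(\hat x)-f(x^\star)\ge\frac{c}{\ln^{5/3}(2KT)}\,\frac{L^2}\sigma\Big(\frac\tau T\Big)^{2/3},$$
where $c>0$ is an absolute constant.

*Proof:* Put $m=\lfloor T/\tau\rfloor+2$. Let $k$ be the least positive integer with $2^k\ge8(KT+1)m(mk)^8$, so that $k=O(\ln(2KT))$. Set
$$d=mk,\qquad B=2^k,\qquad\gamma=d^{-4},\qquad A=d^{2/3},\qquad\ell=1+\ln d.$$
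Let $X$ be the unit flows on the binary tree of depth $d$, with levels $U_1,\dots,U_d$. Divide the levels into $m$ consecutive groups of $k$. The label $\omega_j$ specifies the turns in group $j$ of a path $p_1,\dots,p_d$. Let $p_s'$ be the sibling of $p_s$. The marked coordinates are $v_j=p_{jk}$, with $V_j=U_{jk}$.

Let $W(\delta)$ be the maximum of $\sum_{v\in S}|\delta_v|$ over antichains $S$ with at most $d$ nodes. Let $W_s(\delta)$ be the same maximum restricted to $S\subset U_s$. Define
$$\|\delta\|=\max\Big\{W(\delta),\ \frac1A\sum_{s=1}^dW_s(\delta),\ \frac{\|\delta\|_2}{\sqrt d}\Big\}.$$
Write $\nu(z)=\min\{d,1/z\}$. Let $\chi$ and $\psi$ be the $C^1$ functions on $[0,1]$ with zero value and derivative at $0$, and with
$$\chi''(z)=Ad\,\mathbf 1_{\{z\le\gamma\}},\qquad\psi''(z)=\nu(z)\,\mathbf 1_{\{z>\gamma\}}.$$
For each level put
$$H_s(y)=\sum_{v\in U_s}\chi(y_v)+\sum_{v\in U_s\setminus\{p_s\}}\psi(y_v)+A\big[\psi(y_{p_s'})+\ell(y_{p_s'}-\gamma)_+\big].$$
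Half of the agents hold twice the sum of $H_s$ over the odd groups. The others hold twice the sum over the even groups. These functions are convex, and $f=\sum_sH_s$.

*Lipschitz continuity.* The three kinds of terms are bounded separately.

- Since $\chi'(z)^2\le A^2d^2\gamma z$, the gradient of the $\chi$ terms has Euclidean norm at most $A/\sqrt d$. Its pairing with $\delta$ is at most $A\|\delta\|$.
- Since $\psi'(z)\le\min\{dz,\ell\}$, the gradient of the second sum in $H_s$ has maximum entry at most $\ell$ and $\ell_1$ norm at most $d$. Its pairing with $\delta$ is at most $\ell W_s(\delta)$. The total over levels is at most $A\ell\|\delta\|$.
- The siblings $p_s'$ form an antichain of size $d$. Their terms contribute at most $2A\ell W(\delta)$.

Each local function is therefore $8A\ell$-Lipschitz.

*Strong convexity.* Consider a segment in $X$ with direction $\delta$. At almost every point $y$ of it, the second derivative $q$ of $f$ along the segment satisfies
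$$q\ge\sum_{v\notin\{p_1,\dots,p_d\}}\nu(y_v)\delta_v^2,\qquad q\ge A\sum_s\nu(y_{p_s'})\delta_{p_s'}^2. \tag{10}$$
For an antichain $S$ with at most $d$ nodes, $\sum_{v\in S}1/\nu(y_v)\le\sum_{v\in S}(y_v+1/d)\le2$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_{v\in S}|\delta_v|\Big)^2\le2\sum_{v\in S}\nu(y_v)\delta_v^2. \tag{11}$$
Flow conservation gives $\delta_{p_s}=-\sum_{t\le s}\delta_{p_t'}$, so (10) and (11) yield $|\delta_{p_s}|\le\sqrt{2q/A}$. An antichain contains at most one node of the path. Applying (10) and (11) to its other nodes gives
$$W(\delta)\le2\sqrt{2q},\qquad\sum_sW_s(\delta)\le\sqrt{2dq}+d\sqrt{2q/A}\le2A\sqrt{2q}.$$
Since $\nu\ge1$, also $\|\delta\|_2^2\le q+2dq/A\le3dq$. Thus $\|\delta\|^2\le8q$. The kinks of $f$ only increase its derivative, so $f$ is $\frac18$-strongly convex.

*Progress.* The exchanges divide the run into at most $m-1$ periods. If $y_{v_j}\le\gamma$, then at every level after group $j$, both $p_s$ and $p_s'$ carry flow at most $\gamma$. At these levels,
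$$H_s(y)=\sum_{v\in U_s}\big(\chi(y_v)+\psi(y_v)\big), \tag{12}$$
which does not involve the labels.

Take $\mu=\gamma/2$. In period $j$, form surrogate replies by using (12) at all levels after group $j$. Give index $j$ to the queries of the agents who hold group $j$, and index $j-1$ to the others. The first kind of agent holds no term of group $j+1$, and the second holds no term of group $j$. Conditions (a) and (b) of Lemma 5 therefore hold for both kinds. The output has index $m-1$, so it satisfies $y_{p_d}\le\gamma$ with probability at least $1/2$.

*The error.* At such an output, the siblings carry total flow at least $1-\gamma$. Hence
$$f\ge A\ell\big(1-(d+1)\gamma\big)\ge\tfrac34A\ell.$$
At the flow along the path, $f=d\chi(1)\le A/d^2\le A\ell/4$. The expected error is at least $A\ell/4$, while $L^2/\sigma=512A^2\ell^2$. The claim follows from $A=(mk)^{2/3}$, $m\le3T/\tau$ and $k,\ell=O(\ln(2KT))$. ∎

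**Remark 4.** For Euclidean problems with a quadratic regularizer, polynomially many local subgradient steps reduce the error after $T$ communication rounds to $O(T^{-2})$, for a fixed network condition number [6]. Theorem 4 shows that such steps cannot improve the exponent $2/3$ for general norms. The individual functions in this construction are convex; strong convexity is established only for their average.

## VI. Conclusions and Discussions

For local oracles with feasible queries, Lipschitz continuity and strong convexity in an arbitrary norm give the optimal dimension-free rate $\Theta(L^2/(\sigma T^{2/3}))$. A geometric hypothesis or factor is therefore necessary in the $O(1/T)$ and $O(\ln T/T)$ theory of mirror descent. The distributed gradient-free method (3), (5) attains the optimal rate in rounds, and its dependence on the mixing time is optimal up to logarithms under Assumption 1.

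Several questions remain. The exact-oracle lower bounds use exponential dimension and feasible queries, and it is not settled here whether either restriction is needed. The optimal exponent for the $\ell_1$ norm is not determined. Neither is the optimal network dependence when every local function is strongly convex. Finally, the number of function values in Corollary 1 has not been optimized, and an efficient construction of $\phi$ for general constraint sets would be useful.
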